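\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\ox{\bar x}\def\ve{\varepsilon}\def\lm{\lambda}
\def\la{\langle}\def\ra{\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\qua}{quad}
\DeclareMathOperator{\rank}{rank}

\title{\bf A Morse Lemma and Normal Forms of Stationary Points\\ via Quadratic Bundles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. Positive-definiteness of the quadratic bundle characterizes tilt-stable minimizers of prox-regular functions on $\R^n$. We treat the other Morse indices. Suppose that all forms in the bundle at a stationary point are nondegenerate of index $k$, and let $d$ be the number of nearby stationary points of a generic small tilt. We show that a change of variables turns the Moreau envelope into an explicit function, a monkey saddle plus a quadratic form, which depends only on $k$ and $d$. This holds for every twice epi-differentiable function, with a bi-Lipschitz change of variables unless $(n,k)=(6,3)$. It holds for every prox-regular function, with a homeomorphism, when $\min\{k,n-k\}\ne2$. Finite weakly convex functions have the same topological normal form as their envelopes. In all these cases we obtain the Morse lemma under strong metric regularity of the subdifferential. For finite weakly convex functions we also identify strong metric regularity with structural stability.\\[1ex]
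{\bf Mathematics Subject Classification (2020)} 49J52, 49J53, 58E05, 57R70, 90C31}

\section{Introduction}

{\em Quadratic bundles} were introduced by Rockafellar \cite{roc} as substitutes for the Hessian of an extended-real-valued function. Khanh, Mordukhovich, Phat and Viet \cite{gtd,kmpv} developed them for prox-regular functions by passing to the Hessian bundle of the Moreau envelope. They proved in \cite{kmpv} that a stationary point is a {\em tilt-stable} minimizer in the sense of \cite{tilt} exactly when its quadratic bundle is positive-definite.

For a $\mathcal C^2$ function, positive-definiteness is the index-zero case of {\em nondegeneracy}, which has two classical consequences. The gradient is locally invertible, and by the {\em Morse lemma} the function is a quadratic form in suitable coordinates. Since the work of Robinson \cite{rob} and Kojima \cite{koj}, the first consequence has become a standard notion of stability in optimization, now called {\em strong metric regularity}. It is natural to ask whether it still entails the second one, and what a nondegenerate but indefinite quadratic bundle says about the shape of the function.

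Normal forms are known for smooth nonlinear programs under linear independence and strict complementarity \cite{jjt}, and cell attachment is known at their strongly stable points \cite{gjr}. The $\mathcal C^{1,1}$ Morse lemmas that we know of, such as \cite{is,lll}, rely on a fixed quadratic form or a fixed splitting of the space, which strong metric regularity does not provide. The closest results are two recent ones. Guerra and Tione \cite{gt} used critical groups to prove that a $\mathcal C^{1,1}$ function with uniformly positive Hessian determinant has constant index. Ouyang and Milzarek \cite{om} showed that, at a metrically regular point of a definable prox-regular and subdifferentially continuous function, the Euler characteristic of the set of negative curvature directions decides strong metric regularity. Both papers work with homological invariants, and these do not in general determine a function up to a change of variables.

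This paper determines the function itself. Let the quadratic bundle be nondegenerate of index $k$ with $1\le k\le n-1$, and let a generic small tilt have $d$ stationary points nearby. We prove that the Moreau envelope is then equivalent to
\begin{equation}\label{model}
m_{k,d}(x):=r^2\cos\big((d+1)\theta\big)-\sum_{i=3}^{k+1}x_i^2+\sum_{i=k+2}^{n}x_i^2,\qquad(x_1,x_2)=(r\cos\theta,r\sin\theta),
\end{equation}
provided that either the function is twice epi-differentiable at the point or $\min\{k,n-k\}\ne2$. The first alternative covers all semialgebraic prox-regular functions, and it gives a bi-Lipschitz equivalence unless $(n,k)=(6,3)$. The second requires nothing beyond prox-regularity. Strong metric regularity is the case $d=1$, where \eqref{model} is a quadratic form. We do not settle the case where both alternatives fail, although there the result holds after adding two squares.

The main step is to turn the almost everywhere information in the bundle into a Lefschetz-type theorem for the critical level, valid arbitrarily close to the stationary point. Drawing topology from index bounds is the idea of Andreotti and Frankel \cite{af}; see Sha \cite{sha} for a real version. Describing an isolated critical point by a splitting of a sphere follows King \cite{king}.

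Section~\ref{sec:prel} collects the analytic and topological background. Section~\ref{sec:quad} introduces nondegenerate quadratic bundles and their multiplicity. The normal forms are established in Section~\ref{sec:normal} and applied to strong metric regularity in Section~\ref{sec:strong}. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries from Variational Analysis and Topology}\label{sec:prel}

We use the terminology of \cite{rw}. The symbol $\partial f$ denotes the limiting subdifferential, $B_\rho$ is the open ball of radius $\rho$ about the origin, and $B_\rho^*:=B_\rho\setminus\{0\}$. Homology has integer coefficients.

Throughout, $f\colon\R^n\to\R\cup\{\infty\}$ is l.s.c., prox-bounded, and {\em prox-regular} at $\ox$ for $0\in\partial f(\ox)$. Thus there are $\ve_0,\kappa>0$ such that
$$
f(x')\ge f(x)+\la v,x'-x\ra-\frac\kappa2\|x'-x\|^2\quad\mbox{for }\|x'-\ox\|<\ve_0,\ (x,v)\in\gph T,
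$$
where the {\em $f$-attentive localization} $T$ of $\partial f$ is given by
$$
\gph T:=\big\{(x,v)\in\gph\partial f\;\big|\;\|x-\ox\|<\ve_0,\ \|v\|<\ve_0,\ f(x)<f(\ox)+\ve_0\big\}.
$$
Prox-boundedness can always be arranged by adding the indicator of a closed ball. Subdifferential continuity is not assumed. The {\em Moreau envelope} is $e_\lm f(z):=\inf_x\{f(x)+\frac1{2\lm}\|x-z\|^2\}$. We fix $\lm\in(0,1/\kappa)$ small enough for the following statement, which is taken from \cite[13.37]{rw} and \cite[Theorems~4.4 and 6.5]{pr}.

\begin{Proposition}\label{prop:env}
The envelope $e_\lm f$ is of class $\mathcal C^{1,1}$ around $\ox$, where $\nabla e_\lm f=(\lm I+T^{-1})^{-1}$. For $(x,v)\in\gph T$ near $(\ox,0)$ we have $e_\lm f(x+\lm v)=f(x)+\frac\lm2\|v\|^2$. Moreover, $f$ is twice epi-differentiable at $\ox$ for $0$ if and only if $e_\lm f$ is.
\end{Proposition}

A $\mathcal C^{1,1}$ function $u$ is {\em twice differentiable} where $\nabla u$ is differentiable. Its {\em Hessian bundle} $\overline\nabla^2u(\ox)$ consists of the limits of $\nabla^2u(x_j)$ along sequences $x_j\to\ox$ of such points. The {\em index} of a symmetric operator is the number of its negative eigenvalues. The {\em critical groups} of $u$ at $\ox$ are $C_j(u,\ox):=H_j(U,U\setminus\{\ox\})$ with $U:=\{u\le u(\ox)\}$.

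\begin{Proposition}\label{prop:deg}
Let $u$ be of class $\mathcal C^{1,1}$ on an open ball.
\begin{itemize}
\item[\bf(i)] At an isolated critical point $\ox$, the local degree satisfies $\deg(\nabla u,\ox)=\sum_j(-1)^j\rank C_j(u,\ox)$.
\item[\bf(ii)] Suppose that $\det\nabla^2u\ge c$ a.e., or $\det\nabla^2u\le-c$ a.e., for some $c>0$. Then $\nabla u$ has discrete fibers and nonzero local degrees. Where the local degree is $\pm1$, it has a Lipschitz local inverse.
\item[\bf(iii)] Under the assumption of {\bf(ii)}, the index of $\nabla^2u$ is a.e.\ constant.
\end{itemize}
\end{Proposition}

Assertion (i) is the Poincar\'e--Hopf formula \cite{lll}, and (iii) is \cite[Theorem~1.1]{gt}. Assertion (ii) is Reshetnyak's theory \cite[Chapters~I and II]{rick}: up to a reflection $\nabla u$ is quasiregular, and a local inverse is quasiconformal with bounded derivative.

\begin{Definition}
A function $\varphi$ at $x$ is {\em topologically equivalent} to a function $\psi$ at $y$ if there is a homeomorphism $\Phi$ between neighborhoods of these points with $\Phi(x)=y$ and $\psi\circ\Phi-\psi(y)=\varphi-\varphi(x)$. If $\Phi$ and $\Phi^{-1}$ are Lipschitz, the functions are {\em Lipschitz equivalent}.
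\end{Definition}

Critical groups are invariant under topological equivalence. Part (i) of the next lemma is the classical path method; cf.\ Kuiper \cite{kuiper}.

\begin{Lemma}\label{lem:equiv}
Let $\varphi,\psi$ be continuous near the origin with $\varphi(0)=\psi(0)=0$.
\begin{itemize}
\item[\bf(i)] Suppose that both are of class $\mathcal C^{1,1}$ with zero gradient at $0$, and that $\|(1-t)\nabla\varphi(x)+t\nabla\psi(x)\|\ge c\|x\|$ for some $c>0$ and all $t\in[0,1]$. Then they are Lipschitz equivalent at $0$.
\item[\bf(ii)] Suppose that both strictly increase along all nonconstant trajectories of a Lipschitz vector field whose only zero is the origin. Then they are topologically equivalent at $0$.
\end{itemize}
\end{Lemma}
\begin{proof}
{\bf(i)} Put $\varphi_t:=(1-t)\varphi+t\psi$ and $X_t:=(\varphi-\psi)\nabla\varphi_t/\|\nabla\varphi_t\|^2$, with $X_t(0):=0$. We have $\varphi-\psi=O(\|x\|^2)$ and $\nabla(\varphi-\psi)=O(\|x\|)$. Hence $X_t=O(\|x\|)$, and the derivative of $X_t$ is bounded off the origin, uniformly in $t$. The flow $\Phi_t$ of $X_t$ is therefore bi-Lipschitz and fixes $0$. Since $\frac d{dt}\varphi_t\circ\Phi_t=0$, we get $\psi\circ\Phi_1=\varphi$.

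{\bf(ii)} Let the assumptions hold around the closure of $B_R$. For $\rho\le R$, a trajectory needs a definite time to cross the shell $\rho/2\le\|x\|\le\rho$. By compactness, both functions grow by at least some $\eta(\rho)>0$ during any such crossing. A half-trajectory that stays in $B_R$ tends to $0$, since $\varphi$ is constant on its limit set, which is invariant.

Take $x\in B^*_{R/2}$ with $|\varphi(x)|,|\psi(x)|<\eta(R)/2$, and follow its maximal trajectory in $B_R$. In each time direction, either both functions tend to $0$, or both leave $[-\eta(R)/2,\eta(R)/2]$. Hence the trajectory contains exactly one point $\Phi(x)$ with $\psi(\Phi(x))=\varphi(x)$. Strict monotonicity makes $\Phi$ continuous at $x$. If $\|x\|<\rho/2$ and $|\varphi(x)-\psi(x)|<\eta(\rho)$, then $\|\Phi(x)\|<\rho$, so $\Phi(0):=0$ is a continuous extension. Exchanging $\varphi$ and $\psi$ gives the inverse.
\end{proof}

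\begin{Lemma}\label{lem:weak}
Let $f+\frac\kappa2\|\cdot\|^2$ be finite and convex around $\ox$, and let $\ox$ be an isolated critical point of $e_\lm f$. Then $f$ and $e_\lm f$ are topologically equivalent at $\ox$.
\end{Lemma}
\begin{proof}
For $x$ near $\ox$ and $X:=\nabla e_\lm f(x)$ we have $X\in\partial f(x-\lm X)$. The monotonicity of $\partial f+\kappa I$ gives $\la v,X\ra\ge(1-\kappa\lm)\|X\|^2$ for all $v\in\partial f(x)$. Thus Lemma~\ref{lem:equiv}(ii) applies to the field $\nabla e_\lm f$.
\end{proof}

The following lemma makes smooth Morse theory available for $\mathcal C^{1,1}$ functions.

\begin{Lemma}\label{lem:morse}
Let $\Theta$ be of class $\mathcal C^{1,1}$ on an open subset of $\R^n$ or on the sphere $S^{n-1}$. Let $E$ be a null subset and $K$ a compact subset of its domain. For a.e.\ $p\in\R^n$, each critical point of $\Theta-\la p,\cdot\ra$ lies outside $E$ and is a point of twice differentiability with nonsingular Hessian. For such $p$, this function is a $\mathcal C^1$ limit, near $K$, of smooth functions with the same critical points and the same Hessians at them.
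\end{Lemma}
\begin{proof}
By the area formula, a locally Lipschitz map between $n$-manifolds sends null sets, and the set where its derivative is singular, to null sets. Apply this to $\nabla\Theta$, or, on the sphere, to $(x,s)\mapsto\nabla\Theta(x)+sx$. This gives the first claim, and so there are finitely many critical points near $K$.

Around each of them, say $y$, pass to the second-order Taylor polynomial by a cutoff at a small scale. The gradient changes by $o(\|x-y\|)$, so no critical point is created. Away from these points the gradient is bounded below, and we mollify there.
\end{proof}

We finish with the results of geometric topology that are used below.

\begin{Proposition}\label{prop:top}
The following hold.
\begin{itemize}
\item[\bf(i)] Let $Z$ be an orientable smooth $m$-manifold with compact boundary and finitely generated homology. If $m\ge3$, assume that for each compact $K\subset Z$ there is a compact $K'$ such that all loops in $Z\setminus K'$ contract in $Z\setminus K$. Then the interior of $Z$ contains a collar $N\times(0,1]$ that is closed in $Z$ and has relatively compact complement. Here $N$ is a closed manifold and $N\times\{1\}$ is bicollared. The components of $N$ are simply connected if $m\ge3$, and the collar is smooth if $m\ge6$.
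\item[\bf(ii)] A closed manifold homotopy equivalent to $S^m$ is homeomorphic to $S^m$. A bicollared $(m-1)$-sphere in $S^m$ bounds a disc on each side. Two families of equally many disjoint locally flat $m$-discs in $S^m$ are related by a homeomorphism of $S^m$, and by a diffeomorphism if the discs are smooth.
\item[\bf(iii)] A compact simply connected smooth manifold of dimension at least $6$, with nonempty simply connected boundary and free homology, has a handle decomposition with $\rank H_j$ handles of each index $j$.
\item[\bf(iv)] Heegaard splittings of $S^3$ of the same genus are diffeomorphic.
\item[\bf(v)] Every isometry between even intersection forms of closed simply connected $4$-manifolds is induced by a homeomorphism.
\item[\bf(vi)] A closed simply connected topological $5$-manifold with $w_2=0$ and $H_2=\mathbb Z^d$ is homeomorphic to $\#_d(S^2\times S^3)$. A compact simply connected topological $h$-cobordism of dimension $6$ that is a product along the boundary is a product relative to the boundary.
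\end{itemize}
\end{Proposition}

Assertion (i) is the end theorem in the simply connected case. It is due to \cite{bll,sieb} for $m\ge6$, to \cite{quinn} for $m=5$, to \cite{freed} for $m=4$ (see also \cite[Section~11.9]{fq}), and to \cite{hp} together with Perelman's theorem \cite{mt} for $m=3$. It is elementary for $m\le2$. Assertion (ii) combines the Poincar\'e conjecture with the Schoenflies, annulus and disc theorems \cite{fq,ks,kos,mt}. For (iii), (iv) and (v) see \cite[Chapter~VIII]{kos}, \cite{wald} and \cite[Section~10.1]{fq}, respectively. Assertion (vi) follows from \cite{smale} and \cite{ks}, since the smoothing obstruction lies in $H^4(\,\cdot\,;\mathbb Z/2)=0$.

\section{Nondegenerate Quadratic Bundles}\label{sec:quad}

A {\em generalized quadratic form} is a function $q$ equal to $\frac12\la w,Aw\ra$ on a subspace $L\subset\R^n$ and to $\infty$ elsewhere, where $A$ is a symmetric operator on $L$. We call $q$ {\em nondegenerate} if $A$ is invertible, and its {\em index} is that of $A$.

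The function $f$ is {\em generalized twice differentiable} at $x$ for $v\in\partial f(x)$ if it is twice epi-differentiable there and its second subderivative $d^2f(x|v)$ is a generalized quadratic form. As in \cite{gtd,kmpv}, the {\em quadratic bundle} $\qua f(\ox|0)$ is the set of epi-limits of $\frac12d^2f(x_j|v_j)$ along sequences of such pairs with $(x_j,v_j,f(x_j))\to(\ox,0,f(\ox))$. It is a nonempty set of generalized quadratic forms.

\begin{Definition}
The bundle $\qua f(\ox|0)$ is {\em nondegenerate of index $k$} if each of its elements is nondegenerate and has index $k$.
\end{Definition}

For $k=0$ this is the condition that characterizes tilt stability in \cite{kmpv}. Its counterpart for a $\mathcal C^{1,1}$ function $u$ is that, for some $\delta>0$,
\begin{equation}\label{gap}
\nabla^2u(x)\ \mbox{ has $k$ eigenvalues $\le-\delta$ and $n-k$ eigenvalues $\ge\delta$.}
\end{equation}

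\begin{Lemma}\label{lem:closed}
Let $\mathcal C^{1,1}$ functions $u_j$ satisfy \eqref{gap} a.e.\ and converge locally uniformly to a $\mathcal C^{1,1}$ function $u$. Then $u$ satisfies \eqref{gap} at every point where it is twice differentiable.
\end{Lemma}
\begin{proof}
Let $H:=\nabla^2u(x)$ and $\ve>0$. Subtracting from $u$ a suitable quadratic polynomial with Hessian $H+\ve I$ produces a strict local maximum at $x$. Hence, for large $j$, subtracting from $u_j$ a polynomial with Hessian $H+2\ve I$ produces a strict local maximum nearby. By Jensen's lemma \cite[Lemma~A.3]{cil}, $\nabla^2u_j\preceq H+2\ve I$ on a set of positive measure. Thus $H$ has $n-k$ eigenvalues $\ge\delta-2\ve$. Let $\ve\downarrow0$ and repeat the argument for $-u$.
\end{proof}

\begin{Proposition}\label{prop:bundle}
For $u:=e_\lm f$, the following are equivalent:
\begin{itemize}
\item[\bf(i)] $\qua f(\ox|0)$ is nondegenerate of index $k$.
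\item[\bf(ii)] Every matrix in $\overline\nabla^2u(\ox)$ is nonsingular of index $k$.
\item[\bf(iii)] For some $\delta>0$, condition \eqref{gap} holds at a.e.\ $x$ near $\ox$.
\end{itemize}
\end{Proposition}
\begin{proof}
By \cite[Lemma~5.3, Theorem~5.8, Corollary~5.9]{gtd}, the sequences $(x_j,v_j)$ admitted in the definition of the bundle correspond, through $z_j=x_j+\lm v_j$, to the sequences $z_j\to\ox$ of points where $u$ is twice differentiable. Moreover, $q_j:=\frac12d^2f(x_j|v_j)$ satisfies $\nabla^2e_\lm q_j=\nabla^2u(z_j)$.

Since $q_j\ge-\frac\kappa2\|\cdot\|^2$, a subsequence of $\{q_j\}$ epi-converges, and epi-convergence implies pointwise convergence of the envelopes \cite[Theorems~7.6 and 7.37]{rw}. Therefore
$$
\overline\nabla^2u(\ox)=\big\{\nabla^2e_\lm q\;\big|\;q\in\qua f(\ox|0)\big\}.
$$
If $q$ is given by $A$ and $L$, then $\nabla^2e_\lm q$ equals $A(I+\lm A)^{-1}$ on $L$ and $\lm^{-1}I$ on $L^\perp$, where $I+\lm A\succ0$. This proves (i)$\Longleftrightarrow$(ii). Compactness gives (ii)$\Longrightarrow$(iii), and Lemma~\ref{lem:closed} with $u_j=u$ gives the converse.
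\end{proof}

By Proposition~\ref{prop:deg}(iii), it suffices to check that the forms in the bundle are nondegenerate and that their indices have the same parity.

Under \eqref{gap}, a critical point $\ox$ of $u$ is isolated by Proposition~\ref{prop:deg}(ii). Its {\em multiplicity} is the integer
$$
d:=|\deg(\nabla u,\ox)|\ge1.
$$
For $u=e_\lm f$, Lemma~\ref{lem:morse} and Proposition~\ref{prop:env} show that $d$ is the number of solutions near $\ox$ of $v\in T(x)$ for a.e.\ small $v$. In particular, it does not depend on $\lm$. If $k=0$ or $k=n$, then $\pm u$ is strongly convex near $\ox$ and $d=1$. We complete \eqref{model} by $m_{0,1}:=\|\cdot\|^2$ and $m_{n,1}:=-\|\cdot\|^2$.

\begin{Example}\label{ex:model}
Let $\ell:=d+1\ge2$. The Hessian of $r^2\cos\ell\theta$ is bounded, and its determinant is
$$
-2(\ell^2-2)\cos^2\ell\theta-\ell^2\sin^2\ell\theta\le-4.
$$
In complex notation its gradient is $re^{i\theta}(2\cos\ell\theta-i\ell\sin\ell\theta)$, which has degree $1-\ell$. Thus $m_{k,d}$ satisfies \eqref{gap} and has multiplicity $d$ at the origin. Being homogeneous, it is twice epi-differentiable there.
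\end{Example}

\section{Normal Forms via Quadratic Bundles}\label{sec:normal}

We first classify $\mathcal C^{1,1}$ functions through their Hessian bundles and then pass to prox-regular functions. The link between the two sides of the proof, analytic and topological, is a splitting of a sphere into a negative and a positive part.

\begin{Definition}
Let $1\le k\le n-k$. A {\em $k$-splitting} is a closed $(n-1)$-manifold $\Sigma$, homotopy equivalent to $S^{n-1}$, that is written as the union of two compact submanifolds $P_\pm$ with common boundary $N=P_-\cap P_+$. The pair $(P_-,N)$ is required to be $(n-k-1)$-connected, and $(P_+,N)$ to be $(k-1)$-connected.
\end{Definition}

By duality, the first requirement gives $H^j(P_-)=0$ for $j\ge k$. By excision, the second gives $H_j(\Sigma,P_-)=0$ for $j\le k-1$. Hence the reduced homology of $P_-$ is free and concentrated in degree $k-1$. We call its rank the {\em rank} of the splitting. By Alexander duality, the reduced homology of $P_+$ is free of the same rank and concentrated in degree $n-k-1$.

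\begin{Lemma}\label{lem:split}
Consider two $k$-splittings of the same rank $d$.
\begin{itemize}
\item[\bf(i)] Suppose that each is given on $S^{n-1}$ by $P_\pm=\{\pm g\ge0\}$, where $g$ is a smooth Morse function whose critical points have either negative value and index $\le k-1$, or positive value and index $\ge k$. If $(n,k)\ne(6,3)$, then the splittings are diffeomorphic.
\item[\bf(ii)] Let $k\ne2$. Suppose that each splitting has $w_2(P_\pm)=0$, has simply connected components of $N$ if $n\ge4$, and is smooth if $n\ge7$. Then the splittings are homeomorphic.
\end{itemize}
\end{Lemma}
\begin{proof}
{\em Case $k=1$.} In (i), $P_-$ consists of $d+1$ smooth discs. In (ii) it has $d+1$ acyclic components, which are discs if $n\le3$. If $n\ge4$, the boundary of each component is a simply connected homology sphere, so the components are again discs by Proposition~\ref{prop:top}(ii). The last part of that assertion now applies.

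{\em Case $k=2$.} Only (i) is concerned. The set $P_-$ is connected, so it is a disc $D$ with $d$ handles of index one. If $n=4$, the same is true of $P_+$, and Proposition~\ref{prop:top}(iv) applies. If $n\ge5$, move $D$ and the feet of the handles to standard positions. The cores are disjoint arcs in the complementary disc, whose dimension is at least $4$. By general position they are isotopic to standard arcs. Uniqueness of tubular neighborhoods finishes this case.

If $k\ge3$, both pairs $(P_\pm,N)$ are $2$-connected. Then $N$ and $P_\pm$ are connected, and they are simply connected by van Kampen's theorem.

{\em Case $k\ge3$, $n\ge7$.} Apply Proposition~\ref{prop:top}(iii) to $P_-$ and $P_+$, and turn the second decomposition upside down. Then $P_-$ is a disc $D$ with $d$ handles of index $k-1$, while $\Sigma$ arises from $P_-$ by adding $d$ handles of index $k$ and a disc. The incidence matrix of these handles is invertible over $\mathbb Z$.

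Since $n-k\ge4$, we may slide the $k$-handles and use the Whitney trick in $N$ \cite[Theorems~7.6 and 6.4]{milnor}. This leaves $P_-$ unchanged. It makes the $i$th attaching sphere meet the $i$th belt sphere transversally in one point and miss the other belt spheres. Extend the core of the $i$th $k$-handle radially to the core of the $i$th $(k-1)$-handle. We get $d$ disjoint $k$-dimensional half-discs in $\Sigma\setminus\operatorname{int}D$, each bounded by such a core and a disc in $\partial D$.

By shrinking, the half-discs can be isotoped to prescribed standard ones in a collar of $\partial D$. Since $P_-$ is $D$ together with tubular neighborhoods of the cores, it now lies in a smooth disc in a position depending only on $n,k,d$. The resulting map between the discs of the two splittings extends to a diffeomorphism in (i), by the disc theorem. In (ii) it extends to a homeomorphism by Proposition~\ref{prop:top}(ii) and coning.

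{\em Case $(n,k)=(6,3)$.} Only (ii) is concerned; we mark the second splitting by primes. By the Mayer--Vietoris sequence, $H_2(N)=K_-\oplus K_+$, where $K_\pm$ is the kernel of the surjection $H_2(N)\to H_2(P_\pm)$. Both summands are isotropic of rank $d$. The intersection form is therefore hyperbolic, and Proposition~\ref{prop:top}(v) gives a homeomorphism $\beta\colon N\to N'$ carrying $K_\pm$ to $K'_\pm$.

The closed $5$-manifold $Y:=P_-\cup_\beta P'_-$ is simply connected. Because the kernels match, each half induces an isomorphism onto $H_2(Y)=\mathbb Z^d$, and so $w_2(Y)=0$. By Proposition~\ref{prop:top}(vi), $Y$ bounds the boundary connected sum of $d$ copies of $S^2\times D^4$. The inclusions of $P_-$ and $P'_-$ in this manifold are homology isomorphisms, so it is an $h$-cobordism relative to $N$. It is thus a product, and $\beta$ extends to a homeomorphism $P_-\to P'_-$. The same argument applies to $P_+$.
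\end{proof}

The next lemma is the Lefschetz-type statement. Its point is that the deformation stays close to the origin without ever meeting it.

\begin{Lemma}\label{lem:lef}
Let $u\in\mathcal C^{1,1}$ satisfy \eqref{gap} a.e.\ near $0$, where $1\le k\le n-1$, $u(0)=0$ and $\nabla u(0)=0$. Put $Z:=\{u=0\}$. For each small $\rho>0$ there is $\rho'>0$ with the following properties.
\begin{itemize}
\item[\bf(i)] Every continuous map $F\colon D^j\to B^*_{\rho'}$ with $j<n-k$ admits a homotopy in $B^*_\rho$ that is stationary where $u\circ F\ge0$ and moves all other points within $\{u\le0\}$ into $Z$. The same holds with $-u$ in place of $u$ when $j<k$.
\item[\bf(ii)] If $n\ge4$ and $\min\{k,n-k\}\ne2$, then every loop in $Z\cap B^*_{\rho'}$ contracts in $Z\cap B^*_\rho$.
\end{itemize}
\end{Lemma}
\begin{proof}
{\bf(i)} Let $|u(x)|\le C\|x\|^2$ and $\nabla u\ne0$ on $B^*_\rho$, and put $\rho':=\min\{\rho/4,\delta\rho/(64C)\}$. Given $F$, let $2a:=\min\|F\|>0$, and define
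$$
A:=\{a\le\|x\|\le\rho/2\},\qquad b(x):=\frac\delta4\big(\|x\|-a\big)\Big(\frac\rho2-\|x\|\Big).
$$
Then $b=0$ on $\partial A$, and $\nabla^2b\succeq-\frac\delta2I$ because the norm is convex. On the image of $F$ we have $b(x)\ge\delta\rho\|x\|/32\ge2C\|x\|^2$, so $u+b\ge3\ve$ there for some $\ve>0$. Set
$$
\Theta:=u+\ve(e^{\Lambda u}-1)+b,
$$
with $\Lambda>0$ so large that $\la\nabla\Theta,\nabla u\ra>0$ on $Z\cap A$. Within $\{u\le0\}$, we have $\Theta\le0$ on $\partial A$ and $\Theta\ge2\ve$ on the image of $F$. Furthermore,
$$
\nabla^2\Theta\succeq(1+\ve\Lambda e^{\Lambda u})\nabla^2u-\tfrac\delta2I\quad\mbox{a.e.},
$$
and by \eqref{gap} the right side is positive-definite on a subspace of dimension $n-k$. Lemma~\ref{lem:morse} yields a smooth Morse function $\widetilde\Theta$ near $A$ with all indices $\le k$, with $|\widetilde\Theta-\Theta|<\ve/2$, and with $\la\nabla\widetilde\Theta,\nabla u\ra>0$ on $Z\cap A$.

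The compact set $R:=\{x\in A\mid u(x)\le0,\ \widetilde\Theta(x)\ge\ve\}$ misses $\partial A$. Hence an upward gradient trajectory of $\widetilde\Theta$ can leave $R$ only through $Z$, and it does so transversally. Let $Y$ be the set of points of $R$ whose trajectories never reach $Z$. It is compact and disjoint from $Z$. Those trajectories converge to critical points, so $Y$ is covered by finitely many immersed manifolds of dimension $\le k$.

Since $j+k<n$, a small perturbation of $F$ near $F^{-1}(Y)$ makes $F$ miss $Y$, with the perturbed points still in $R$. The time needed to reach $Z$ is continuous on $R\setminus Y$ and vanishes on $Z$. Flowing for this time gives the homotopy. The claim for $-u$ is symmetric.

{\bf(ii)} If $k\ge3$ and $n-k\ge3$, span the loop by a disc in a small punctured ball. Apply (i) first to $u$ and then to $-u$, with nested radii.

By symmetry it remains to treat $k=1$. Let $\rho_1$ be the radius given by (i). Take a loop in $Z\cap B^*_{\rho_1/2}$ and push it slightly along $-\nabla u$ to a loop $\gamma\subset B_{\rho_1/2}$ on which $u<-3\eta$ for some $\eta>0$. Let
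$$
\Theta:=u+\Lambda\max\{\|x\|-\rho_1/2,0\}^2.
$$
The added term is convex. Thus Lemma~\ref{lem:morse} gives a smooth Morse function $\widetilde\Theta$ on the closure of $B_{\rho_1}$, with indices $\le1$ and $|\widetilde\Theta-\Theta|<\eta$. For large $\Lambda$, some regular sublevel set $K'$ of $\widetilde\Theta$, at a positive level, contains $B_{\rho_1/2}$ and misses $\partial B_{\rho_1}$.

Let $K$ be a regular sublevel set at a level in $(-2\eta,-\eta)$. Then $\gamma\subset K\subset\{u<0\}$, and $\gamma$ contracts in $K'$. Up to homotopy, $K'$ arises from $K$ by attaching cells of dimension $\le1$, so $\gamma$ already contracts in $K$. Hence the original loop bounds a disc in $\{u\le0\}\cap B^*_{\rho_1}$. Since $2<n-1$, assertion (i) pushes this disc into $Z\cap B^*_\rho$.
\end{proof}

\begin{Theorem}\label{thm:c11}
Let $u$ be of class $\mathcal C^{1,1}$ around a critical point $\ox$. Suppose that every matrix in $\overline\nabla^2u(\ox)$ is nonsingular of index $k$, and let $d$ be the multiplicity.
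\begin{itemize}
\item[\bf(i)] If $u$ is twice epi-differentiable at $\ox$ and $(n,k)\ne(6,3)$, then $u$ at $\ox$ is Lipschitz equivalent to $m_{k,d}$ at $0$.
\item[\bf(ii)] If $\min\{k,n-k\}\ne2$, then $u$ at $\ox$ is topologically equivalent to $m_{k,d}$ at $0$.
\end{itemize}
\end{Theorem}
\begin{proof}
Let $\ox=0$ and $u(0)=0$. By compactness, \eqref{gap} holds near $0$. The functions $-m_{k,d}$ and $m_{n-k,d}$ differ by an orthogonal map, so we may assume $k\le n-k$. If $k=0$, then $\la\nabla u(x),x\ra\ge\delta\|x\|^2$, and Lemma~\ref{lem:equiv}(i) applies to $u$ and $\|\cdot\|^2$. From now on $k\ge1$.

\smallskip
{\bf(i)} The functions $u(t\,\cdot)/t^2$ have uniformly Lipschitz gradients. Their epi-convergence as $t\downarrow0$ is therefore $\mathcal C^1$ convergence on bounded sets. The limit $Q$ is of class $\mathcal C^{1,1}$ and positively homogeneous of degree $2$, and it satisfies \eqref{gap} by Lemma~\ref{lem:closed}. The fibers of $\nabla Q$ are discrete, so $\nabla Q$ cannot vanish on a ray. Thus $\|\nabla Q(x)\|\ge c\|x\|$ for some $c>0$. As $\nabla u-\nabla Q=o(\|x\|)$, Lemma~\ref{lem:equiv}(i) shows that $u$ and $Q$ are Lipschitz equivalent.

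Let $g$ be the restriction of $Q$ to $S^{n-1}$. By homogeneity, $Q$ is twice differentiable at a.e.\ point of the sphere. Choose $p$ as in Lemma~\ref{lem:morse}, with $E$ the set of the remaining points and $\|p\|<\min\{\delta,c/4\}$. Let $x$ be a critical point of $g-\la p,\cdot\ra$. Put $H:=\nabla^2Q(x)$, and let $H_0$ be the compression of $H$ to $x^\perp$. Euler's identity gives
$$
Hx=\nabla Q(x)=2g(x)x+\nabla g(x),\qquad\|\nabla g(x)\|\le\|p\|.
$$
It follows that $|g(x)|>3c/8>\|p\|$. It also follows that $H$ differs from the block matrix $2g(x)\oplus H_0$ by less than $\delta$, so the latter is nonsingular of index $k$.

The Hessian of $g-\la p,\cdot\ra$ on the sphere at $x$ is
$$
H_0-\big(2g(x)-\la p,x\ra\big)I.
$$
If $g(x)<0$, then $H_0$ has index $k-1$ and is shifted upward, so the critical point has index $\le k-1$. If $g(x)>0$, then $H_0$ has index $k$ and is shifted downward, so the critical point has index $\ge k$.

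Lemma~\ref{lem:morse}, with $p$ small, now gives a smooth function $\widetilde g$ as in Lemma~\ref{lem:split}(i) that is arbitrarily $\mathcal C^1$ close to $g$. By Lemma~\ref{lem:equiv}(i), $Q$ is Lipschitz equivalent to $\widetilde Q(x):=\|x\|^2\widetilde g(x/\|x\|)$. Starting from $N:=\{\widetilde g=0\}$, the set $P_+:=\{\widetilde g\ge0\}$ is built with cells of dimension $\ge k$, and $P_-:=\{\widetilde g\le0\}$ with cells of dimension $\ge n-k$. So we have a $k$-splitting. The set $\{\widetilde Q\le0\}$ is the cone over $P_-$, whence $C_j(u,0)=\widetilde H_{j-1}(P_-)$. By Proposition~\ref{prop:deg}(i), the splitting has rank $d$.

By Example~\ref{ex:model}, the same construction applies to $m_{k,d}$ and produces $\widetilde g'$ and $\widetilde Q'$. Lemma~\ref{lem:split}(i) gives a diffeomorphism $h$ of the sphere that matches the two splittings. Since $0$ is a regular value of both functions, $\widetilde g'\circ h=\alpha\widetilde g$ with $\alpha$ smooth and positive. The map
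$$
\Phi(tx):=t\,\alpha(x)^{-1/2}h(x),\qquad t\ge0,\ x\in S^{n-1},
$$
is bi-Lipschitz and satisfies $\widetilde Q'\circ\Phi=\widetilde Q$. This proves (i).

\smallskip
{\bf(ii)} There is now no homogeneous limit, and we find the splitting in the level sets.

{\em Step 1: the zero level is collared at the origin.} By Whitney approximation, there is a smooth function $w$ on a punctured ball with $|w-u|\le\|x\|^2$ and $\|\nabla w-\nabla u\|\le\frac12\|\nabla u\|$. Put $w(0):=0$. Lemma~\ref{lem:equiv}(ii), applied to the field $\nabla u$, shows that $w$ is topologically equivalent to $u$. In particular, the conclusions of Lemma~\ref{lem:lef} hold for $w$.

By Sard's theorem, choose a small $\rho$ such that $\partial B_\rho$ is transverse to $\{w=0\}$. For small $\eta>0$ put
$$
W:=\{\|x\|\le\rho,\ |w|\le\eta\},\quad W_\pm:=W\cap\{\pm w\ge0\},\quad M_\pm:=W\cap\{w=\pm\eta\},
$$
and let $Z_0:=(W_-\cap W_+)\setminus\{0\}$. On $W\setminus\{0\}$ there is a smooth field $\xi$ that is tangent to $\partial B_\rho$ and satisfies $\la\nabla w,\xi\ra=1$. A trajectory followed from $M_\pm$ toward the zero level either reaches $Z_0$ or tends to the origin. The points of the second kind form a compact set $X_\pm$ in the interior of $M_\pm$. Sending $(p,t)$ to the point at level $\pm t\eta$ on the trajectory of $p$ gives homeomorphisms
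\begin{equation}\label{chart}
\big(M_\pm\times[0,1]\big)\setminus\big(X_\pm\times\{0\}\big)\ \cong\ W_\pm\setminus\{0\},\qquad M_\pm\setminus X_\pm\cong Z_0.
\end{equation}
We use them as identifications. By compactness, neighborhoods of $X_\pm\times\{0\}$ correspond to neighborhoods of the origin in $W_\pm$.

The space $W\setminus\{0\}$ is a compact manifold with corners minus an interior point, and $W_\pm\setminus\{0\}$ deformation retracts onto $M_\pm$. The Mayer--Vietoris sequence shows that $H_*(Z_0)$ is finitely generated. By Lemma~\ref{lem:lef}(ii), Proposition~\ref{prop:top}(i) applies to $Z_0$. We obtain a collar $N\times(0,1]$ which is a punctured neighborhood of the origin in the zero level. It is nonempty by Lemma~\ref{lem:lef}(i) with $j=0$.

{\em Step 2: the splitting.} For $0<s\le1$, the sets
$$
P_\pm(s):=X_\pm\cup\big(N\times(0,s]\big)\subset M_\pm
$$
are compact manifolds with boundary $N\times\{s\}$. Put $P_\pm:=P_\pm(1)$ and $\Sigma:=P_-\cup_NP_+$. Let $W_\pm(s)$ consist of the origin and the image of $P_\pm(s)\times[0,s]$ under \eqref{chart}, and put $W(s):=W_-(s)\cup W_+(s)$.

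The sets $W(s)$ form a neighborhood basis at the origin. After deleting the origin, $W_-(s)$, $W_+(s)$, their intersection and their union are compatibly homotopy equivalent to $P_-$, $P_+$, $N$ and $\Sigma$. For $s'<s$ the corresponding inclusions are homotopy equivalences. Interlacing the sets $W(s)$ with balls thus shows that $\Sigma$ is homotopy equivalent to $S^{n-1}$.

For $j<n-k$, a map $(D^j,\partial D^j)\to(P_-,N)$ can be represented in $W_-(s)\setminus\{0\}$ with $s$ arbitrarily small. By Lemma~\ref{lem:lef}(i), it then deforms within $W_-(1)\setminus\{0\}$ into the zero level. Hence $(P_-,N)$ is $(n-k-1)$-connected, and in the same way $(P_+,N)$ is $(k-1)$-connected.

The space $W_-(1)$ deformation retracts onto its zero level, which is the cone over $N$. Consequently $C_j(w,0)=\widetilde H_{j-1}(P_-)$, and our $k$-splitting has rank $d$ by Proposition~\ref{prop:deg}(i). We have $w_2(P_\pm)=0$, because $M_\pm$ are two-sided hypersurfaces of $\R^n$. The remaining hypotheses of Lemma~\ref{lem:split}(ii) come from Proposition~\ref{prop:top}(i).

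{\em Step 3: the splitting determines the function.} Carry out Steps 1 and 2 for $m_{k,d}$ with the same $\eta$, and mark the resulting objects by primes. Lemma~\ref{lem:split}(ii) gives homeomorphisms $h_\pm\colon P_\pm\to P'_\pm$ with a common restriction $h\colon N\to N'$.

Let $\tau_s\colon(0,1]\to(0,s]$ be the homeomorphism that is the identity on $(0,s/2]$ and affine on $[s/2,1]$. Define $\sigma_s\colon P_\pm\to P_\pm(s)$ as the identity on $X_\pm$ and as $(y,t)\mapsto(y,\tau_s(t))$ on the collar. Define $\sigma'_s$ likewise, and set
$$
h_{\pm,s}:=\sigma'_s\circ h_\pm\circ\sigma_s^{-1}\ \mbox{ on }P_\pm(s),\qquad h_{\pm,s}(y,t):=(h(y),t)\ \mbox{ for }s\le t\le1.
$$
These are homeomorphisms $P_\pm\to P'_\pm$ that depend continuously on $s\in(0,1]$. In the coordinates \eqref{chart}, let $\Phi(p,s):=(h_{\pm,s}(p),s)$ for $s>0$. On the zero level let $\Phi(y,t):=(h(y),t)$ and $\Phi(0):=0$.

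Near each point of the collar, $\Phi$ is a product map and hence continuous. It is continuous at the origin since $\Phi(W(s))=W'(s)$ for all $s$. Thus $\Phi$ is a continuous bijection between the compact neighborhoods $W(1)$ and $W'(1)$, and it preserves the values of the functions. This proves (ii).
\end{proof}

Here is the main result of the paper.

\begin{Theorem}\label{thm:main}
Let $f$ be prox-regular at $\ox$ for $0$, and let $\qua f(\ox|0)$ be nondegenerate of index $k$ with multiplicity $d$. Suppose that $f$ is twice epi-differentiable at $\ox$ for $0$, or that $\min\{k,n-k\}\ne2$. Then:
\begin{itemize}
\item[\bf(i)] $e_\lm f$ at $\ox$ is topologically equivalent to $m_{k,d}$ at $0$.
\item[\bf(ii)] If $f$ is twice epi-differentiable at $\ox$ for $0$ and $(n,k)\ne(6,3)$, they are Lipschitz equivalent.
\item[\bf(iii)] If $f$ is finite and weakly convex around $\ox$, then $f$ itself is topologically equivalent to $m_{k,d}$.
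\end{itemize}
\end{Theorem}
\begin{proof}
By Propositions~\ref{prop:env} and \ref{prop:bundle}, Theorem~\ref{thm:c11} applies to $e_\lm f$; the pair $(6,3)$ falls under its part (ii). This gives the first two assertions, and Lemma~\ref{lem:weak} gives the third.
\end{proof}

\begin{Remark}\label{rem:main}$\,$
\begin{itemize}
\item[\bf(i)] The map $(x,v)\mapsto x+\lm v$ is a bi-Lipschitz chart of $\gph T$ around $(\ox,0)$. By Proposition~\ref{prop:env}, Theorem~\ref{thm:main} therefore gives the normal form of $f(x)+\frac\lm2\|v\|^2$ on the subgradient graph. This applies to extended-real-valued $f$, and so to constrained problems.
\item[\bf(ii)] If $\min\{k,n-k\}=2$, then Theorem~\ref{thm:c11}(ii) applies to $e_\lm f(x)+s^2-t^2$ on $\R^{n+2}$. This function is thus topologically equivalent to $m_{k+1,d}$ without twice epi-differentiability.
\end{itemize}
\end{Remark}

\section{Strong Metric Regularity at Stationary Points}\label{sec:strong}

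Tilt stability has the following extension from minimizers to arbitrary stationary points.

\begin{Definition}
The mapping $T$ is {\em strongly metrically regular} at $(\ox,0)$ if there are neighborhoods $U$ of $\ox$ and $V$ of $0$ such that $v\mapsto T^{-1}(v)\cap U$ is single-valued and Lipschitz on $V$.
\end{Definition}

For subdifferentially continuous $f$, one may replace $T$ here by $\partial f$. The implication (i)$\Longrightarrow$(iii) below is the Morse lemma of the title.

\begin{Theorem}\label{thm:morse}
Let $f$ be prox-regular at $\ox$ for $0$, and let $k$ be the index of some element of $\qua f(\ox|0)$. Consider the following assertions:
\begin{itemize}
\item[\bf(i)] $T$ is strongly metrically regular at $(\ox,0)$.
\item[\bf(ii)] $\qua f(\ox|0)$ is nondegenerate of index $k$, and the multiplicity is $1$.
\item[\bf(iii)] $\qua f(\ox|0)$ is nondegenerate of index $k$, and there is a local homeomorphism $\Phi$ with $\Phi(0)=\ox$ such that
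$$
e_\lm f\big(\Phi(y,z)\big)=f(\ox)-\|y\|^2+\|z\|^2\quad\mbox{for all small }(y,z)\in\R^k\times\R^{n-k}.
$$
\end{itemize}
Then {\bf(iii)}$\Longrightarrow${\bf(ii)}$\Longleftrightarrow${\bf(i)}. All three are equivalent if $f$ is twice epi-differentiable at $\ox$ for $0$, or if $\min\{k,n-k\}\ne2$. In the former case $\Phi$ can be chosen bi-Lipschitz when $(n,k)\ne(6,3)$.
\end{Theorem}
\begin{proof}
Put $u:=e_\lm f$. Since locally $(\nabla u)^{-1}=\lm I+T^{-1}$, assertion (i) says that $\nabla u$ has a Lipschitz local inverse. In that case the Hessians of $u$ near $\ox$ are uniformly nonsingular. Their determinants have one sign, since the local degree of a homeomorphism is constant. Propositions~\ref{prop:deg}(iii) and \ref{prop:bundle} show that the bundle is nondegenerate of index $k$, and clearly $d=1$. Conversely, (ii) implies (i) by Proposition~\ref{prop:deg}(ii).

Under (iii), the critical groups are those of a nondegenerate quadratic form, so $d=1$ by Proposition~\ref{prop:deg}(i). Finally, $m_{k,1}$ is a quadratic form of index $k$, and Theorem~\ref{thm:main} gives (ii)$\Longrightarrow$(iii) in the stated cases.
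\end{proof}

\begin{Remark}$\,$
\begin{itemize}
\item[\bf(i)] Neither half of (iii) suffices for (i), as $m_{1,2}$ and $x^4$ show.
\item[\bf(ii)] Theorem~\ref{thm:morse} cannot be obtained by comparison with a fixed Hessian. For small $\ve>0$, the planar function $u=r^2\cos(2\theta-\ve\log r)$ has Hessians with eigenvalues $\pm2+O(\ve)$ and multiplicity one, so $\nabla u$ is strongly metrically regular. Yet $u(e^{\pi/\ve}x)=-e^{2\pi/\ve}u(x)$. Hence its Hessian bundle contains $-H$ along with each $H$, and $u$ is not twice epi-differentiable at the origin.
\item[\bf(iii)] Let $f$ be definable and subdifferentially continuous, and let $\partial f$ be merely metrically regular at $(\ox,0)$. By \cite[Lemma~3.2 and Theorem~2.3]{om}, the gradient of the localized envelope is semidifferentiable and metrically regular, and its Jacobian has one sign. So Proposition~\ref{prop:deg}(iii) and Theorem~\ref{thm:main} apply, and the functions $m_{k,d}$ give the complete list of such stationary points. The Euler characteristic criterion of \cite{om} singles out those with $d=1$.
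\end{itemize}
\end{Remark}

For smooth functions, nondegenerate critical points are exactly the structurally stable ones. We conclude with the nonsmooth version of this fact.

\begin{Theorem}\label{thm:stable}
Let $f$ be finite and weakly convex around $\ox$ with $0\in\partial f(\ox)$, and let $k$ be the index of some element of $\qua f(\ox|0)$. Suppose that $f$ is twice epi-differentiable at all points of $\gph\partial f$ near $(\ox,0)$, or that $\min\{k,n-k\}\ne2$. Then the following are equivalent:
\begin{itemize}
\item[\bf(i)] $\partial f$ is strongly metrically regular at $(\ox,0)$.
\item[\bf(ii)] There are an open ball $U$ about $\ox$ and $\ve>0$ with the following property. Whenever $\|\psi\|_{\mathcal C^2(U)}<\ve$, the function $f+\psi$ is topologically equivalent to a nondegenerate quadratic form of index $k$ (at $0$) at one point of $U$, and to a nonzero linear function at all other points of $U$.
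\end{itemize}
\end{Theorem}
\begin{proof}
Assume (i), and let $S$ be the Lipschitz localization of $(\partial f)^{-1}$. If $U$, $\ve$ and $v$ are small, the solutions in $U$ of $v\in\partial(f+\psi)(x)$ are the fixed points of the contraction $x\mapsto S(v-\nabla\psi(x))$. Hence $f+\psi$ has exactly one stationary point $x_\psi\in U$. It lies within $O(\ve)$ of $\ox$, and the subdifferential is strongly metrically regular there.

By \eqref{gap} and the eigenvalue formula in the proof of Proposition~\ref{prop:bundle}, the forms in the bundles of $f$ near $(\ox,0)$ have index $k$ and eigenvalues bounded away from zero. The sum rule \cite[Theorem~6.6]{gtd} shows that the bundle of $f+\psi$ at $x_\psi$ also has index $k$. Theorems~\ref{thm:morse} and \ref{thm:main}(iii) give the quadratic normal form at $x_\psi$. At any other point, the compact convex subdifferential misses $0$. By upper semicontinuity, $f+\psi$ increases at a positive rate in a fixed direction near that point, and so it can serve as the coordinate in that direction.

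Now let (i) fail. If $\|x-x'\|\le C\|v-v'\|$ held for all $(x,v),(x',v')\in\gph\partial f$ near $(\ox,0)$, then $\nabla e_\lm f$ would be bi-Lipschitz, and invariance of domain would give (i). So there are pairs $(x_j,v_j),(x'_j,v'_j)\to(\ox,0)$ in the graph with
$$
\|v_j-v'_j\|<\|x_j-x'_j\|/j.
$$
Points where the envelope is twice differentiable are dense, so we may assume that $f$ is generalized twice differentiable at these pairs. Choose symmetric matrices $A_j\to0$ with $A_j(x_j-x'_j)=v'_j-v_j$, and put
$$
\psi_j(x):=-\la v_j,x-x_j\ra+\tfrac12\la A_j(x-x_j),x-x_j\ra+t_j\|x-x_j\|^2\|x-x'_j\|^2.
$$
Both $x_j$ and $x'_j$ are stationary for $f+\psi_j$. The last term adds $2t_j\|x_j-x'_j\|^2I$ to the Hessian of $\psi_j$ at both points. By \cite[Proposition~4.8]{gtd}, we can thus choose $t_j\to0$ so that both second subderivatives of $f+\psi_j$ are nondegenerate generalized quadratic forms.

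The localized envelope of $f+\psi_j$ is then twice differentiable with nonsingular Hessian at both points. By Lemma~\ref{lem:equiv}(i) it is equivalent there to its Taylor form, and by Lemma~\ref{lem:weak} so is $f+\psi_j$. A nondegenerate quadratic form has a nonzero critical group, whereas a nonzero linear function has none. Since $\psi_j\to0$ in $\mathcal C^2$ on bounded sets, (ii) fails.
\end{proof}

\section{Conclusions and Future Research}\label{sec:concl}

Under the hypotheses of Theorem~\ref{thm:main}, a stationary point with a nondegenerate quadratic bundle is classified by two integers, its index and its multiplicity. Index zero is tilt stability. Multiplicity one is strong metric regularity, and there the classical Morse lemma survives.

Three questions remain open. The first is the case $\min\{k,n-k\}=2$ without twice epi-differentiability. There the punctured zero level is not simply connected near the stationary point, and we have not shown that its fundamental groups stabilize, so only Remark~\ref{rem:main}(ii) is proved. The second is whether the homeomorphism in Theorem~\ref{thm:c11}(ii) can always be made bi-Lipschitz. The third is to find normal forms for extended-real-valued functions on their own domains rather than on the subgradient graph.

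\end{document}
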